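\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Pa}{\mathcal P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The second-order minimax risk of nonparametric regression\\ under adversarial attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an input attack of fixed size, the minimax sup-norm risk of regression typically tends to a positive limit, the largest ideal adversarial loss in the function class. Existing bounds place the excess over this limit anywhere between zero and the standard minimax rate. We study this excess for Gaussian errors. For convex classes and fixed designs, an adversarial modulus of continuity brackets the minimax quantiles of the loss, with no constant factor on the loss and a logarithmic gap in the noise level. For random designs on $[0,1]^d$ with density bounded above and below, and attacks contained in $[-1/8,1/8]^d$, we obtain matching bounds. For the Lipschitz class of any absolute norm, a volume formula gives the sample size needed to come within a prescribed distance of the limit, up to constants that do not depend on the attack. For a fixed nonzero attack, the excess has order $(\log n/n)^{2/(d+3)}$ for Euclidean Lipschitz functions with $d\ge2$, and $n^{-(2\beta-d)/(4\beta-d)}$ for Sobolev balls of integer order $\beta>d/2$. For $\ell_1$-Lipschitz functions under an $\ell_p$-attack with $p>1$, it has order $n^{-1/2}$ in every fixed dimension. Each of these rates is polynomially faster than the standard one, and each is attained by a max--min of affine estimators.
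\end{abstract}

\section{Introduction}\label{sec:intro}

A trained predictor can fail badly when its input is changed slightly at test time \citep{Szegedy2014,Madry2018}. Part of this failure is unavoidable even when the regression function is known, because the attack can move two inputs with different responses to the same point. The rest comes from having only finitely many observations. A statistical theory of robustness should say how large the second part is.

\citet{PengYang2024} gave a general minimax result for the adversarial sup-norm loss. Write $V_n$ for the adversarial minimax risk, $R_n$ for the standard one, and $L^*$ for the largest ideal adversarial loss in the class. Their upper and lower bounds give
\begin{equation}\label{eq:PY}
\max(R_n,L^*)\le V_n\le L^*+R_n ,
\end{equation}
so that $V_n\asymp L^*+R_n$. They attain the upper bound by taking local midranges of a standard estimator. When the attack does not shrink with $n$, however, $L^*$ is a constant. The statistical content of the problem then lies in the excess
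\[
\Ex_n=V_n-L^*,
\]
about which \eqref{eq:PY} says only that $0\le\Ex_n\le R_n$.

This raises a basic question: how fast does the adversarial minimax risk converge to its limit, and which estimators achieve that speed?

This paper shows that the two costs in \eqref{eq:PY} usually do not add. For convex classes we identify a single modulus of continuity that governs both. We then find the exact order of $\Ex_n$ for the classes in Table~\ref{tab:rates}. Except for H\"older smoothness below one, the excess is polynomially smaller than $R_n$. It can depend on the shape of the attack even when the order in \eqref{eq:PY} does not, and its exponent can be free of the dimension.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class & Attack & $R_n$ & $\Ex_n$\\
\midrule
H\"older, $\beta<1$ & any & $\lambda_n^{\beta/(2\beta+d)}$ & $\lambda_n^{\beta/(2\beta+d)}$\\
H\"older, $1\le\beta\le2$ & any & $\lambda_n^{\beta/(2\beta+d)}$ & $\lambda_n^{2/(d+3)}$\\
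H\"older, $\beta>2$ & any & $\lambda_n^{\beta/(2\beta+d)}$ & $\lambda_n^{\beta/(2\beta+d-1)}$\\
$\ell_1$-Lipschitz & $\ell_p$-ball, $p\le1$ & $\lambda_n^{1/(d+2)}$ & $\lambda_n^{1/(d+1)}$\\
$\ell_1$-Lipschitz & $\ell_p$-ball, $p>1$ & $\lambda_n^{1/(d+2)}$ & $n^{-1/2}$\\
Sobolev, integer $\beta>d/2$ & any & $\lambda_n^{(2\beta-d)/(4\beta)}$ & $n^{-(2\beta-d)/(4\beta-d)}$\\
\bottomrule
\end{tabular}
\caption{Orders for a fixed nonzero attack, Gaussian errors and Assumption~\ref{ass:design}, with $\lambda_n=\log n/n$. The first four rows require $d\ge2$. The H\"older classes with $\beta>1$ include a bound on the gradient. Constants may depend on $d$.}\label{tab:rates}
\end{table}

The reason is that only functions whose ideal loss is close to $L^*$ can push the risk above $L^*$. Such functions lie near an exposed face of the class, and they are far more rigid than a general member. An extremal Lipschitz function, for instance, is linear along a whole segment. An optimal estimator uses this rigidity by pooling observations over a region that depends on a \emph{pair} of inputs. The gain concerns the worst-case risk. The regret against each function's own ideal loss keeps the standard order in these classes (Remark~\ref{rem:regret}).

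\subsection{Related work}

\emph{Adversarial minimax rates.} \citet{PengYang2025} extended the order in \eqref{eq:PY} to $L_q$-risks over H\"older classes and constructed adaptive estimators. \citet{Hou2026} treated Sobolev classes, and \citet{PengYang2026} studied interpolating estimators. These results give the order of the total risk, which does not determine $\Ex_n$. Excess risks under other criteria have been studied in parametric models \citep{Dan2020,Xing2021}, for neural networks \citep{Liu2023}, and in nonparametric classification \citep{Zhang2026}. We know of no earlier determination of the order of $\Ex_n$.

\emph{Moduli of continuity.} Theorem~\ref{th:general} adapts the theory of linear functionals over convex sets \citep{DonohoLiu1991,Donoho1994a}. Our modulus is an ordered modulus in the spirit of \citet{CaiLow2004}. Combining linear tests between convex hypotheses by a union bound is the method of \citet{JN2020a,JN2020b}. The further work here lies in evaluating the modulus and in removing the logarithmic gap that this method leaves.

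\emph{Sup-norm estimation.} The standard rates in Table~\ref{tab:rates} are classical \citep{Stone1982,Nemirovski2000}. Without attacks, kernel estimators are asymptotically minimax over H\"older classes \citep{Korostelev1993,Donoho1994b}. Proposition~\ref{prop:linear} shows that linear estimators can miss the rate of $\Ex_n$.

\emph{Other related work.} Our estimator has the max--min form of the block estimators of isotonic regression \citep{Fokianos2020,DengZhang2020}. The rigidity of a Lipschitz function near a segment of maximal slope is familiar from optimal transport \citep{CFM2002}. The lower bounds use the $\chi^2$ method for mixtures \citep{IngsterSuslina2003}.

\subsection{Outline}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} introduces the estimator and gives the results for convex classes and for Lipschitz classes in a general norm. Section~\ref{sec:app} treats H\"older and Sobolev classes, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

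\section{Problem setup}\label{sec:setup}

We observe
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where $X_i\in\X\subseteq\R^d$, the errors are independent $N(0,\sigma^2)$ variables independent of the design, and $f$ belongs to a class $\F$ of bounded functions. The attack is a compact set $\Delta\subset\R^d$ containing $0$. The inputs that it can move to $x'\in\X$ form the set $S(x')=(x'-\Delta)\cap\X$. The adversarial loss and the minimax risk are
\[
L(f,g)=\sup_{x'\in\X}\sup_{x\in S(x')}|f(x)-g(x')|,\qquad
V_n=\inf_{\hat f}\sup_{f\in\F}\E_fL(f,\hat f).
\]
Call $(x,y)$ \emph{confusable} if $x,y\in S(x')$ for some $x'\in\X$, and let $\Pa$ be the set of such pairs. By Theorem~1 of \citet{PengYang2024}, the ideal adversarial loss is
\[
L^*(f)=\inf_gL(f,g)=\tfrac12\sup_{(x,y)\in\Pa}\{f(x)-f(y)\}.
\]
It is attained by the function $f^*$ whose value at $x'$ is the midrange of $f$ on $S(x')$. We put $L^*=\sup_{f\in\F}L^*(f)$ and $\Ex_n=V_n-L^*$, and ask two questions.
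\begin{description}
\item[Q1.] Which features of $\F$ and $\Delta$ determine the size of $\Ex_n$?
\item[Q2.] What form does an estimator take if its excess risk is of that size?
\end{description}

Section~\ref{sec:convex} concerns fixed design points. The later results use the following setting.

\begin{assumption}\label{ass:design}
The domain is $\X=[0,1]^d$ and $\Delta\subseteq[-1/8,1/8]^d$. The $X_i$ are i.i.d.\ with a density lying between two positive constants on $\X$.
\end{assumption}

Our lower bounds hold for each such density, and our estimators use it only through the two constants.

We write $|\cdot|$ for the Euclidean norm and $\|h\|_n^2=n^{-1}\sum_ih(X_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The standard normal tail is $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Probabilities and expectations of suprema are outer ones where necessary.

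\section{Main results}\label{sec:main}

\subsection{The max--min estimator}

The first lemma reduces the problem to one scalar problem for each confusable pair.

\begin{lemma}\label{lem:maxmin}
Given real numbers $\ell_{x,y}$ for $(x,y)\in\Pa$, define
\begin{equation}\label{eq:maxmin}
\hat f(x')=\sup_{x\in S(x')}\ \inf_{y\in S(x')}\ell_{x,y}.
\end{equation}
Then, for every $f$,
\[
L(f,\hat f)\le\sup_{(x,y)\in\Pa}\max\{f(x)-\ell_{x,y},\ \ell_{x,y}-f(y)\}.
\]
\end{lemma}

So $\ell_{x,y}$ need not estimate $f$ at any point. It must only avoid being far below $f(x)$ or far above $f(y)$. When $\F$ is bounded by $A$, we truncate \eqref{eq:maxmin} to $[-A,A]$, which cannot increase the loss, and we set $\hat f=0$ on designs for which it is undefined.

\subsection{Convex classes}\label{sec:convex}

A \emph{budget} is a convex function $B:\F\to[0,\infty)$, read as the loss that we tolerate at $f$. A constant budget corresponds to the minimax problem, and $B(f)=L^*(f)+t$ corresponds to regret at most $t$. Say that $f$ and $f'$ \emph{conflict} if
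\[
f(x)-f'(y)>B(f)+B(f')\quad\text{for some }(x,y)\in\Pa .
\]
Let $m(B)$ be the infimum of $\|f-f'\|_n$ over conflicting $f,f'\in\F$, with $\inf\emptyset=\infty$.

\begin{theorem}\label{th:general}
Let the design be fixed, $\F$ convex and $B$ a budget. Suppose that $\X$ is partitioned into $N$ cells, on each of which every $f\in\F$ oscillates by at most $\eta$. Put $p=\bar\Phi\{\sqrt n\,m(B)/(2\sigma)\}$.
\begin{enumerate}
\item[(i)] Every estimator satisfies $\sup_{f\in\F}\PP_f\{L(f,\hat f)>B(f)\}\ge p$.
\item[(ii)] An estimator of the form \eqref{eq:maxmin} satisfies $\sup_{f\in\F}\PP_f\{L(f,\hat f)>B(f)+2\eta\}\le2N^2p$.
\end{enumerate}
\end{theorem}

Define the \emph{adversarial modulus}
\[
\Omega(\varepsilon)=\tfrac12\sup\{f(x)-f'(y):\ f,f'\in\F,\ (x,y)\in\Pa,\ \|f-f'\|_n\le\varepsilon\}.
\]
Let $Q_\alpha$ be the infimum of the numbers $b$ for which some estimator has $\PP_f\{L(f,\hat f)>b\}\le\alpha$ for all $f\in\F$.

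\begin{corollary}\label{cor:quantile}
In the setting of Theorem~\ref{th:general}, for $0<\alpha<1/2$ and $0\le\varepsilon<2\sigma z_\alpha/\sqrt n$,
\[
\Omega(\varepsilon)\le Q_\alpha\le\Omega\bigl(2\sigma z_{\alpha/(2N^2)}/\sqrt n\bigr)+2\eta .
\]
\end{corollary}

No constant multiplies $\Omega$, so $L^*$ can be subtracted throughout. The ratio of the two normal quantiles is $O(\sqrt{\log(2N)})$ for fixed $\alpha$, and it tends to one if $\log(1/\alpha)/\log(2N)\to\infty$.

The next result shows that a gain over the standard modulus is the rule for curved classes.

\begin{corollary}\label{cor:curved}
Let $\F$ be the unit ball of a norm $\|\cdot\|_\F$ such that, for some $\kappa>0$ and $q\ge2$,
\[
\|(f+f')/2\|_\F\le1-\kappa\|(f-f')/2\|_\F^q\qquad(f,f'\in\F).
\]
Suppose that $0<L^*<\infty$ and that $\sup\{\|h\|_\infty:h\in\F,\|h\|_n\le s\}\le Ks^\gamma$ for all $s\ge\varepsilon>0$, where $0<\gamma<1$. Then
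\[
\Omega(2\varepsilon)-L^*\le C\varepsilon^{q\gamma/(q-1+\gamma)},
\]
where $C$ depends only on $K,\gamma,q$ and $\kappa L^*$. The exponent is strictly larger than $\gamma$.
\end{corollary}

\subsection{Lipschitz classes in a general norm}

For Lipschitz classes the logarithmic gap can be closed at every confidence level $1-\alpha\ge3/4$. Let $\|\cdot\|$ be an absolute norm on $\R^d$, that is, one invariant under sign changes of the coordinates. Fix $A\ge\|(1,\dots,1)\|+2$ and let
\[
\F_{\rm Lip}=\{f:\ |f|\le A,\ |f(x)-f(z)|\le\|x-z\|\text{ for all }x,z\in\X\}.
\]
Under Assumption~\ref{ass:design}, $L^*=D/2$, where $D=\max\{\|u\|:u\in\Delta-\Delta\}$. We call $u\in\Delta-\Delta$ \emph{extremal} if $\|u\|=D$. For $t>0$ put
\[
\tau_u=D+2t-\|u\|,\qquad v_u=\vol\{z\in\R^d:\|z\|+\|z-u\|\le D+2t\}.
\]
Thus $v_u$ is the volume of a generalized ellipsoid with foci $0$ and $u$. Define
\begin{equation}\label{eq:nstar}
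n^*(t,\alpha)=\sup_{u\in\Delta-\Delta}\frac{\log\{(1+1/v_u)/\alpha\}}{\tau_u^2v_u}.
\end{equation}

\begin{theorem}\label{th:lip}
Let Assumption~\ref{ass:design} hold and $\F=\F_{\rm Lip}$. There are constants $c,C$, depending only on $d$, the norm, $A$, $\sigma$ and the density bounds, such that the following hold for all $\Delta$, $n$, $0<t\le1$ and $0<\alpha\le1/4$.
\begin{enumerate}
\item[(i)] If $n\ge Cn^*(t,\alpha)$, then a max--min of affine estimators satisfies, for all $f\in\F$,
\[
\PP_f\{L(f,\hat f)>L^*+t\}\le\alpha\quad\text{and}\quad\E_fL(f,\hat f)\le L^*+Ct .
\]
\item[(ii)] If $n\le cn^*(t,\alpha)$, then every estimator has $\PP_f\{L(f,\hat f)\ge L^*+t\}>\alpha$ for some $f\in\F$.
\item[(iii)] If $nt^2v_u\le c\log(2+1/v_u)$ for an extremal $u$, then $\Ex_n\ge t/4$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) use the same $t$, so \eqref{eq:nstar} is the sample complexity of coming within $t$ of the ideal loss. The attack need not be convex, symmetric or full-dimensional. In the estimator, $\ell_{x,y}$ is the average of
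\begin{equation}\label{eq:avg}
Y_i+\tfrac12\bigl(\|x-X_i\|-\|X_i-y\|\bigr)
\end{equation}
over the design points in a large simplex inside a generalized ellipsoid with foci $x$ and $y$.

\section{Applications}\label{sec:app}

Assumption~\ref{ass:design} is in force throughout this section.

\subsection{Isotropic H\"older class}

Fix $L_0,L_0'>0$ and $A\ge L_0\sqrt d+2$. Let $\mathcal H^\beta$ consist of the functions with $|f|\le A$ and $|f(x)-f(z)|\le L_0|x-z|^{\beta\wedge1}$. For $\beta>1$, we also require the partial derivatives of order $k=\lceil\beta\rceil-1$ to be $(\beta-k)$-H\"older with constant $L_0'$. Some bound on the gradient is needed when $\beta>1$, since a class containing all linear functions has $L^*=\infty$ for every nonzero attack. With $r=\operatorname{diam}\Delta$, we have $L^*=L_0r^{\beta\wedge1}/2$.

\begin{theorem}\label{th:holder}
Let $d\ge2$, let $\Delta\ne\{0\}$ be fixed, and let $\F=\mathcal H^\beta$. Then
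\[
\Ex_n\asymp
\begin{cases}
(\log n/n)^{\beta/(2\beta+d)},&0<\beta<1,\\
(\log n/n)^{2/(d+3)},&1\le\beta\le2,\\
(\log n/n)^{\beta/(2\beta+d-1)},&\beta>2.
\end{cases}
\]
\end{theorem}

The exponent jumps at $\beta=1$. From there on, the attack removes one dimension from the problem and raises the smoothness to at least two. For $\beta=1$ we can follow the whole transition from weak to strong attacks.

\begin{example}\label{ex:euclid}
Let $d\ge2$ and $\F=\mathcal H^1$. Uniformly over all attacks, including those that depend on $n$,
\[
\Ex_n\asymp\min\left\{\left(\frac{\log n}n\right)^{1/(d+2)},\ \left(\frac{\log n}{n\,r^{(d+1)/2}}\right)^{2/(d+3)}\right\}.
\]
\end{example}

Once $r$ exceeds the standard bandwidth, the order of the statistical part of the risk decreases as the attack grows. Linear smoothing cannot realize the full gain.

\begin{proposition}\label{prop:linear}
Let $d\ge2$, let $\F=\mathcal H^1$, and let $\Delta$ be a fixed Euclidean ball of positive radius centred at $0$. For large $n$, every estimator that is affine in $Y_1,\dots,Y_n$, with coefficients that may depend on the design, has maximal risk at least $L^*+cn^{-2/(d+4)}$.
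\end{proposition}

\begin{remark}
Nor does the gain follow from applying the midrange plug-in to an arbitrary rate-optimal $\tilde f$. The estimators $\tilde f\pm R_n$ are also rate-optimal, and their plug-ins are $g\pm R_n$, where $g$ is the plug-in of $\tilde f$. Since $L(f,g+R_n)+L(f,g-R_n)\ge2L^*(f)+2R_n$, one of the two has maximal risk at least $L^*+R_n$.
\end{remark}

\subsection{Anisotropic Lipschitz class}

The anisotropic H\"older class of \citet{PengYang2024} with all exponents equal to one is, apart from the bound $A$, the class $\F_{\rm Lip}$ for the norm $\|z\|=\sum_iL_i|z_i|$.

\begin{example}\label{ex:aniso}
For this class and a fixed nonzero attack, the following hold.
\begin{enumerate}
\item[(a)] If $\Delta$ is an $\ell_p$-ball with $1<p\le\infty$, then $\Ex_n\asymp n^{-1/2}$.
\item[(b)] If $\Delta$ is an $\ell_p$-ball with $0<p\le1$ and $d\ge2$, then $\Ex_n\asymp(\log n/n)^{1/(d+1)}$.
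\item[(c)] If $\Delta=\prod_i[-r_i,r_i]$ and exactly $k<d$ of the $r_i$ are positive, then $\Ex_n\asymp(\log n/n)^{1/(d-k+2)}$.
\end{enumerate}
\end{example}

For $\ell_p$-balls of a given radius, the order $L^*+R_n$ is the same for all $p$. The excess instead has a phase transition at $p=1$. Part (c) shows that each attacked coordinate drops out of the exponent.

\subsection{Sobolev class}

\begin{theorem}\label{th:sobolev}
Let $\beta>d/2$ be an integer. Let $\F$ be the unit ball of the Sobolev space $H^\beta(\X)$ in any Hilbert norm equivalent to the usual one. For every fixed $\Delta\ne\{0\}$,
\[
\Ex_n\asymp n^{-(2\beta-d)/(4\beta-d)},
\]
and this order is attained by a max--min of affine estimators.
\end{theorem}

With $\nu=\beta-d/2$, the standard rate is $(\log n/n)^{\nu/(2\nu+d)}$, while $\Ex_n\asymp n^{-2\nu/(4\nu+d)}$. The attack therefore doubles the effective smoothness. It also removes the logarithm, because a single function can be nearly extremal only at pairs close to one location. The union bound in Theorem~\ref{th:general} does not detect this.

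\begin{remark}\label{rem:regret}
For the classes in this section, the minimax regret $\inf_{\hat f}\sup_f\E_f\{L(f,\hat f)-L^*(f)\}$ has the standard order $R_n$. The upper bound is Theorem~2 of \citet{PengYang2024}. For the lower bound, take $f_0=0$ and the usual disjoint nonnegative bumps $f_j$, of height $\tau\asymp R_n$ and centred at points $x_j$. Then $L^*(f_j)\le\tau/2$. Let $G=\{\hat f(x_j)<\tau/4\text{ for all }j\}$. The regret is at least $\tau/4$ at $f_0$ on $G^c$, and at every $f_j$ on $G$, so Lemma~\ref{lem:test}(a) applies.

The two goals are compatible. Suppose $\|\tilde f-f\|_\infty\le\varepsilon$, and let $g$ be the midrange plug-in of $\tilde f$, so that $|g-f^*|\le\varepsilon$. Projecting any $\hat f$ onto the band $[g-\varepsilon,g+\varepsilon]$ moves it towards $f^*$. This does not increase its loss, and it makes its regret at most $2\varepsilon$.
\end{remark}

\section{Discussion}\label{sec:disc}

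Under a fixed attack, the speed at which the minimax risk reaches its limit is set by the geometry of the class near its extremal functions. For Lipschitz classes this geometry is the volume of a generalized ellipsoid. For Sobolev balls it is the curvature of the ball. The max--min construction covers both.

Several questions remain. For a general convex class at a fixed confidence level, Corollary~\ref{cor:quantile} leaves a factor of order $\sqrt{\log N}$ in the noise level. We have closed this gap only for the classes in Theorems~\ref{th:lip}--\ref{th:sobolev}. Our constants depend on $d$, so the rate $n^{-1/2}$ in Example~\ref{ex:aniso} is not a claim about growing dimension. Finally, the estimators use the class and the attack, and we make no claim about their computational cost.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma~\ref{lem:maxmin}}

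Let $b$ be the supremum in the statement, and let $z\in S(x')$. Taking $x=z$ in the supremum in \eqref{eq:maxmin} gives $\hat f(x')\ge\inf_y\ell_{z,y}\ge f(z)-b$. Taking $y=z$ in the infimum gives $\hat f(x')\le\sup_x\ell_{x,z}\le f(z)+b$. \qed

\section{Proof of Theorem~\ref{th:general} and its corollaries}

\emph{Part (i).} Let $f,f'$ conflict at $x,y\in S(x')$. Meeting the budget at $f$ requires $\hat f(x')\ge f(x)-B(f)$. Meeting it at $f'$ requires $\hat f(x')\le f'(y)+B(f')$. These events are disjoint. By the Neyman--Pearson lemma, one of the two failure probabilities is at least $\bar\Phi\{\sqrt n\|f-f'\|_n/(2\sigma)\}$. Now take the supremum over conflicting pairs.

\emph{Part (ii).} Write $m=m(B)$. We may assume $m>0$, since otherwise $2N^2p\ge1$. Choose a point $x_a$ in each cell $a$, and put
\[
\phi_a(f)=f(x_a)-B(f)-\eta,\qquad\psi_b(f)=f(x_b)+B(f)+\eta .
\]
The first function is concave and the second is convex. Fix cells $a,b$ that contain a confusable pair. The set
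\[
K_{ab}=\bigl\{((f-f')(X_i))_{i\le n}:\ f,f'\in\F,\ \phi_a(f)>\psi_b(f')\bigr\}
\]
is convex. If $\phi_a(f)>\psi_b(f')$, then $f$ and $f'$ conflict, so every point of $K_{ab}$ has norm at least $m$.

If $K_{ab}$ is empty, let $\ell_{ab}=\sup_\F\phi_a$. Then $\phi_a(f)\le\ell_{ab}\le\psi_b(f)$ for all $f$. Otherwise, projecting $0$ onto the closure of $K_{ab}$ gives a vector $e$ with $\|e\|_n=1$ and $\langle e,h\rangle_n\ge m$ on $K_{ab}$. Put
\[
\ell_{ab}=\sup\{\phi_a(g):\ g\in\F,\ \langle e,g-Y\rangle_n<m/2\},
\]
replacing infinite values by $0$. Let $f$ be the true function, and suppose $|\langle e,\xi\rangle_n|<m/2$, which fails with probability $2p$. Then $f$ is admissible in the supremum, so $\ell_{ab}\ge\phi_a(f)$. Every admissible $g$ has $\langle e,g-f\rangle_n<m$, and hence $\phi_a(g)\le\psi_b(f)$. So again $\phi_a(f)\le\ell_{ab}\le\psi_b(f)$.

Set $\ell_{x,y}=\ell_{ab}$ for $x$ in cell $a$ and $y$ in cell $b$. Outside an event of probability at most $2N^2p$, both $f(x)-\ell_{x,y}$ and $\ell_{x,y}-f(y)$ are at most $B(f)+2\eta$ for all confusable pairs. Lemma~\ref{lem:maxmin} completes the proof.

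If $\F$ is separable in the sup-norm and $B$ is constant, the projections and suprema can be computed from countable dense sets. The estimator is then jointly measurable in the design and the responses, and it can be applied conditionally on a random design. \qed

\medskip
\emph{Corollary~\ref{cor:quantile}.} A constant budget $B<\Omega(\varepsilon)$ has $m(B)\le\varepsilon$, so $p>\alpha$. The constant budget $B=\Omega(\varepsilon')$ has $m(B)\ge\varepsilon'$. Take $\varepsilon'=2\sigma z_{\alpha/(2N^2)}/\sqrt n$; there is nothing to prove if $\Omega(\varepsilon')=\infty$. \qed

\medskip
\emph{Corollary~\ref{cor:curved}.} Let $\|f-f'\|_n\le2\varepsilon$. Put $g=(f+f')/2$, $h=(f-f')/2$ and $\lambda=\|h\|_\F\le1$. By homogeneity, $\|h\|_\infty\le K\lambda^{1-\gamma}\varepsilon^\gamma$ and $L^*(g)\le L^*\|g\|_\F$. For a confusable pair,
\[
\tfrac12\{f(x)-f'(y)\}=\tfrac12\{g(x)-g(y)\}+\tfrac12\{h(x)+h(y)\}
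\le L^*-\kappa L^*\lambda^q+K\lambda^{1-\gamma}\varepsilon^\gamma .
\]
Maximizing over $\lambda\ge0$ gives the bound. \qed

\section{Auxiliary lemmas}

Assumption~\ref{ass:design} holds from now on.

\begin{lemma}\label{lem:test}
Let $f_0,\dots,f_M\in\F$. Suppose that the functions $h_j=f_j-f_0$, $j\ge1$, vanish outside disjoint sets of volume at most $v$, and that $|h_j|\le\tau\le\tau_0$. There is $c>0$, depending only on $\tau_0$, $\sigma$ and the density bounds, such that the following hold whenever $0<\alpha\le1/4$ and $n\tau^2v\le c\log\{1+M/(4\alpha)\}$.
\begin{enumerate}
\item[(a)] For every event $G$, either $\PP_{f_0}(G^c)>\alpha$ or $\PP_{f_j}(G)>\alpha$ for some $j\ge1$.
\item[(b)] Suppose that $(x_j,y_j)\in\Pa$ and $f_j(x_j)-f_0(y_j)\ge2b+2t$ for all $j\ge1$, where $t>0$. Then every estimator has $\PP_{f_j}\{L(f_j,\hat f)\ge b+t\}>\alpha$ for some $j\ge0$. If also $\alpha=1/4$ and $L^*(f_j)\ge b$ for all $j\ge0$, then $V_n\ge b+t/4$.
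\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_j=d\PP_{f_j}/d\PP_{f_0}$ and $\Lambda=M^{-1}\sum_j\Lambda_j$. We have
\[
\E_{f_0}\Lambda_j\Lambda_k=\bigl[\E\exp\{h_j(X)h_k(X)/\sigma^2\}\bigr]^n .
\]
This equals $1$ for $j\ne k$, and it is at most $\exp(Cn\tau^2v)$ for $j=k$. For small $c$ it follows that $\E_{f_0}(\Lambda-1)^2<1/(4\alpha)$. If (a) failed, the Cauchy--Schwarz inequality would give
\[
\tfrac12\le1-2\alpha\le\E_{f_0}(\Lambda-1)1_{G^c}\le\{\alpha\,\E_{f_0}(\Lambda-1)^2\}^{1/2}<\tfrac12 .
\]
For (b), choose $x_j'$ with $x_j,y_j\in S(x_j')$, and let $G=\{\hat f(x_j')<f_0(y_j)+b+t\text{ for all }j\}$. The loss is at least $b+t$ at $f_0$ on $G^c$, and at every $f_j$, $j\ge1$, on $G$. The last claim follows because $L(f_j,\hat f)\ge L^*(f_j)$ always.
\end{proof}

\begin{lemma}\label{lem:cones}
Let $\rho$ be a metric on $\X$. Suppose that $\rho(x_j,y_j)=\delta$ for $1\le j\le M$, and that $\rho(x_j,y_k)\ge\delta+\tau$ for $j\ne k$, where $\tau>0$. Define the $1$-Lipschitz functions
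\[
f_0=\min_k\rho(\cdot,y_k),\qquad f_j=\max\{f_0,\ \delta+\tau-\rho(\cdot,x_j)\}.
\]
Then $0\le f_j-f_0\le\tau$, and $f_j-f_0$ vanishes outside
\[
I_j=\{z:\rho(z,x_j)+\rho(z,y_j)<\delta+\tau\}.
\]
The sets $I_j$ are disjoint. Moreover $f_0(y_j)=0$, $f_0(x_j)=\delta$, $f_j(y_j)=\tau$ and $f_j(x_j)=\delta+\tau$.
\end{lemma}

\begin{proof}
The four values follow from the definitions. The bound $f_j-f_0\le\tau$ follows from $f_0(z)\ge\delta-\rho(z,x_j)$. If $f_j(z)>f_0(z)$, then $\rho(z,x_j)+\rho(z,y_k)<\delta+\tau$ for some $k$, and the triangle inequality forces $k=j$. A point in $I_j\cap I_k$ would give $\rho(x_j,y_k)+\rho(x_k,y_j)<2(\delta+\tau)$, which is impossible for $j\ne k$.
\end{proof}

\begin{lemma}\label{lem:simplex}
For each integer $k\ge0$ there is a family $\mathcal S_k$ of at most $C2^{Ck}$ simplices in $\X$, each of volume at least $c2^{-k}$, such that every compact convex $K\subseteq\X$ with $\vol K\ge2^{-k}$ contains one of them. The constants depend only on $d$.
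\end{lemma}

\begin{proof}
Let $T$ be a simplex of maximal volume in $K$. By maximality, its barycentric coordinates are bounded by one in absolute value on $K$, so $\vol T\ge c\vol K$. Its facets have bounded area, so these coordinates are $C2^k$-Lipschitz.

Shrink $T$ by one half about its centroid. All barycentric coordinates of the new vertices are at least $1/(2d+2)$. Round these vertices to a grid of mesh $c'2^{-k}$. For small $c'$, their coordinates change so little that the rounded simplex lies in $T$ and has volume at least $2^{-d-1}\vol T$. There are at most $(C2^k)^{d(d+1)}$ grid simplices in $\X$.
\end{proof}

\begin{lemma}\label{lem:design}
Fix a degree, and partition $\X$ into cubes $Q$ of side $w$, where $nw^d\ge C\log n$. With probability at least $1-1/n$, every $Q$ contains at most $Cnw^d$ design points, and every polynomial $P$ of at most that degree satisfies
\[
\sum_{X_i\in Q}P(X_i)^2\ge c\,nw^d\sup_QP^2 .
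\]
\end{lemma}

\begin{proof}
Use the monomials in coordinates rescaled to $Q$. The expected Gram matrix has eigenvalues of order $nw^d$. By Bernstein's inequality, each entry deviates from its mean by more than $\epsilon nw^d$ with probability at most $2\exp(-c\epsilon^2nw^d)$. Take $\epsilon$ small, apply a union bound, and use the equivalence of norms on a finite-dimensional space.
\end{proof}

We also use the following placement of pairs. Let $u=\delta'-\delta$ with $\delta,\delta'\in\Delta$, let $a\ne0$, and let $o$ be the centre of $\X$. Put
\begin{equation}\label{eq:place}
x_j=o+(j-1)a-\delta,\qquad y_j=o+(j-1)a-\delta',\qquad 1\le j\le M=1+\Bigl\lfloor\frac{3}{8|a|}\Bigr\rfloor .
\end{equation}
These pairs are confusable, and $x_j-y_k=u+(j-k)a$.

\section{Proof of Theorem~\ref{th:lip}}

Both $\tau_u$ and $v_u$ are bounded above by constants that do not depend on $\Delta$ or $t$.

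\emph{Part (i).} Fix $(x,y)\in\Pa$, put $u=x-y$, and let
\[
K=\{z\in\R^d:\|z-x\|+\|z-y\|\le\|u\|+\tau_u/2\}.
\]
The same set with $\tau_u$ in place of $\tau_u/2$ has volume $v_u$. By convexity, shrinking that set by one half about $x$ maps it into $K$. Hence $\vol K\ge2^{-d}v_u$.

Fold $\R^d$ onto $\X$ by reflections in the hyperplanes $z_i\in\mathbb Z$. This map fixes $x$ and $y$ and does not increase any coordinate distance. Absolute norms are monotone in the absolute values of the coordinates, so the map sends $K$ into $K\cap\X$. It is an isometry on each of the boundedly many lattice cubes that meet $K$. Therefore $\vol(K\cap\X)\ge c_1v_u$.

Let $k(u)$ be the least $k\ge0$ with $2^{-k}\le c_1v_u$, so that $2^{-k(u)}\asymp v_u$. Choose a simplex $T\in\mathcal S_{k(u)}$ inside $K\cap\X$. Let $\ell_{x,y}$ be the average of \eqref{eq:avg} over the $X_i\in T$, and let $\bar\xi_T$ be the corresponding average of the errors. For $z\in T$, the Lipschitz condition gives
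\[
f(x)-\frac{\|u\|}2-\frac{\tau_u}4\ \le\ f(z)+\frac{\|x-z\|-\|z-y\|}2\ \le\ f(y)+\frac{\|u\|}2+\frac{\tau_u}4 .
\]
Also $\|u\|/2+\tau_u/4=L^*+t-\tau_u/4$. For each value $k$ that occurs, put $\bar\tau_k=\inf\{\tau_u:k(u)=k\}$. If every simplex in the corresponding families contains a design point, Lemma~\ref{lem:maxmin} gives
\begin{equation}\label{eq:lipbound}
L(f,\hat f)\le L^*+t+\sum_k\sum_{T\in\mathcal S_k}\bigl(|\bar\xi_T|-\bar\tau_k/4\bigr)_+ .
\end{equation}

Since $\bar\tau_k$ is bounded, the hypothesis on $n$ implies
\begin{equation}\label{eq:large}
\min\{n2^{-k},\ n2^{-k}\bar\tau_k^2\}\ge C'\{k+\log(1/\alpha)\}
\end{equation}
for every such $k$, where $C'$ can be made as large as we wish. By Chernoff's bound, $T\in\mathcal S_k$ contains at least $cn2^{-k}$ design points except with probability $\exp(-cn2^{-k})$. Given this, $|\bar\xi_T|>\bar\tau_k/4$ has probability at most $2\exp(-cn2^{-k}\bar\tau_k^2)$. Summing over $T$ and $k$ and using \eqref{eq:large} proves the probability bound.

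For the risk, consider first the designs on which all these counts are large. There the sum in \eqref{eq:lipbound} has conditional expectation at most
\[
C\sum_k2^{Ck}(2^k/n)^{1/2}\exp(-cn2^{-k}\bar\tau_k^2)\le Cn^{-1/2}.
\]
The remaining designs have probability at most
\[
C\sum_k2^{Ck}\exp(-cn2^{-k})\le C\sum_k2^{Ck}(2^k/n)\exp(-cn2^{-k}/2)\le C/n,
\]
and on them the truncated estimator has loss at most $2A$. Finally, an extremal $u$ in \eqref{eq:nstar} shows that $n^{-1/2}\le Ct$.

\emph{Parts (ii) and (iii).} Fix $u\in\Delta-\Delta$, and write $\tau=\tau_u$ and $v=v_u$. We first find a vector $a$ such that
\begin{equation}\label{eq:a}
\|a\|\le Cv^{1/d},\qquad\min(\|u+a\|,\|u-a\|)\ge\|u\|+\tau .
\end{equation}
The convex set $W=\{b:\|u+b\|+\|u-b\|\le2\|u\|+2\tau\}$ has volume $2^dv$ and contains the segment $[-u,u]$. Comparing volumes gives a point $b\notin W$ with $\|b\|\le Cv^{1/d}$. Necessarily $\|b\|>\tau$. If $\|u\|<2\|b\|$, then $a=5b$ satisfies \eqref{eq:a}.

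Otherwise, let $\lambda_0=2\|b\|/\|u\|\le1$, and put $a_\lambda=2b+\lambda u$ for $|\lambda|\le\lambda_0$. No $a_\lambda$ lies in $W$, since $b$ is the midpoint of $a_\lambda$ and $-\lambda u$. At $\lambda=\lambda_0$, the triangle inequality gives $\|u+a_\lambda\|\ge\|u\|\ge\|u-a_\lambda\|$. At $\lambda=-\lambda_0$ these inequalities are reversed. So $\|u+a_\lambda\|=\|u-a_\lambda\|$ for some $\lambda$. This $a_\lambda$ has norm at most $4\|b\|$ and satisfies \eqref{eq:a}.

By convexity, $\|u+ka\|\ge\|u\|+\tau$ for all nonzero integers $k$. The pairs \eqref{eq:place} therefore satisfy the conditions of Lemma~\ref{lem:cones}, with common distance $\|u\|$, and $M\ge\max(1,cv^{-1/d})$. The functions in that lemma belong to $\F_{\rm Lip}$, and
\[
f_j(x_j)-f_0(y_j)=2L^*+2t,\qquad
\log\{1+M/(4\alpha)\}\ge c\log\{(1+1/v)/\alpha\}.
\]
For (ii), choose $u$ attaining at least half of the supremum in \eqref{eq:nstar}, and apply Lemma~\ref{lem:test}(b) at the level $L^*$. For (iii), $u$ is extremal, so $\tau=2t$ and $L^*(f_j)\ge L^*$ for all $j\ge0$. The last claim of Lemma~\ref{lem:test}(b) then applies. \qed

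\section{Proofs of Examples~\ref{ex:euclid} and \ref{ex:aniso}}

For a multiple of the Euclidean norm, $v_u$ is the volume of an ordinary ellipsoid:
\[
v_u=c\,(D+2t)\{(D+2t)^2-\|u\|^2\}^{(d-1)/2}.
\]
Both $v_u$ and $\tau_u$ are smallest at an extremal $u$. Hence, for $d\ge2$ and small $t$, uniformly in $r$,
\[
n^*(t,1/4)\asymp\frac{\log(1/t)}{\max\{t^{d+2},\ r^{(d+1)/2}t^{(d+3)/2}\}} .
\]
Parts (i) and (iii) of Theorem~\ref{th:lip} give Example~\ref{ex:euclid}.

For the weighted $\ell_1$-norm,
\[
\|z\|+\|z-u\|-\|u\|=2\sum_iL_i\operatorname{dist}(z_i,[0,u_i]),
\qquad\text{so}\qquad v_u\asymp\prod_i(|u_i|+\tau_u).
\]
In (a), no extremal $u$ has a zero coordinate. By compactness, every $|u_i|+D-\|u\|$ is bounded below on $\Delta-\Delta$, so $v_u\asymp1$. In (b), $\max_i|u_i|+\tau_u\ge c$, so $v_u\ge ct^{d-1}$. An extremal $u$ on a coordinate axis attains this order. In (c), $\tau_u\ge L_i(2r_i-|u_i|)$ for every $i$, so $v_u\ge ct^{d-k}$. Every extremal $u$ attains this order.

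Since $\tau_u\ge2t$, in each case an extremal $u$ attains the order of the supremum in \eqref{eq:nstar}. Parts (i) and (iii) of Theorem~\ref{th:lip} give the stated rates. \qed

\section{Proof of Theorem~\ref{th:holder}}

\emph{Upper bounds.} For $1\le\beta\le2$, the class is contained in $\mathcal H^1$ and has the same $L^*$, so Example~\ref{ex:euclid} applies.

In the other cases, let $t$ be a large constant times the claimed rate, and use the constant budget $B=L^*+t$. Let $h$ be a difference of two members of the class. On a cube of side $w$, it is within $Cw^\beta$ of a Taylor polynomial. Choose $w\asymp t^{1/\beta}$ with $1/w$ an integer and $Cw^\beta\le\epsilon t$, where $\epsilon$ is a small constant. Then $nw^d/\log n\to\infty$. On the event in Lemma~\ref{lem:design}, the triangle inequality gives
\begin{equation}\label{eq:cube}
\sup_Q|h|\ge2t\quad\Longrightarrow\quad n^{-1}\sum_{X_i\in Q}h(X_i)^2\ge ct^2w^d .
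\end{equation}

Let $f,f'$ conflict at $(x,y)$, and put $h=f-f'$. Since $f'(x)-f'(y)\le2L^*$, we have $h(x)>2t$. Thus $m(B)^2\ge ct^2w^d$, which is what we need for $\beta<1$.

For $\beta>2$, the Lipschitz condition gives more:
\[
h(z)>2t+L_0(r-|x-z|-|z-y|)\qquad(z\in\X).
\]
So $h>2t$ on a segment of length $r/4$. If $|x-y|\ge r/2$, take part of $[x,y]$. Otherwise take any segment of that length in $\X$ starting at $x$. The segment meets at least $c/w$ cubes, so \eqref{eq:cube} gives $m(B)^2\ge ct^2w^{d-1}$.

In both cases $n\,m(B)^2\ge C'\log n$, with $C'$ as large as we wish. Apply Theorem~\ref{th:general} conditionally on the design, with $\eta=1/n$ and $N$ polynomial in $n$. The loss is at most $L^*+t+2/n$ with probability at least $1-2/n$. After truncation it is always at most $2A$. Hence $\Ex_n\le t+C/n$.

\emph{Lower bound for $\beta<1$.} Take $u\in\Delta-\Delta$ with $|u|=r$, and take $a\perp u$ with $|a|=K\sqrt t$. For a large constant $K$ and small $t$, the pairs \eqref{eq:place} satisfy the conditions of Lemma~\ref{lem:cones} for $\rho(x,y)=L_0|x-y|^\beta$, with common distance $2L^*$ and $\tau=2t$. Concavity gives
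\[
s^\beta+s'^\beta\ge(s+s')^\beta+(2-2^\beta)\min(s,s')^\beta\qquad(s,s'\ge0).
\]
So every point of $I_j$ is within $Ct^{1/\beta}$ of $x_j$ or $y_j$. Since $M\asymp t^{-1/2}$, Lemma~\ref{lem:test} gives $\Ex_n\ge t/4$ whenever $nt^{2+d/\beta}\le c\log(1/t)$.

\emph{Lower bound for $\beta\ge1$.} With the same $u$, let $e=u/r$, and let $\Pi$ be the projection onto $e^\perp$. Put $w=Kt^{1/(\beta\vee2)}$, and use \eqref{eq:place} with $a\perp e$ and $|a|=2w$. Let $\varphi$ be smooth and supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. Define
\[
f_0(z)=\Bigl(L_0-\frac t{8r}\Bigr)\langle e,z\rangle,\qquad
f_j(z)=f_0(z)+2t\,\varphi\bigl(\Pi(z-x_j)/w\bigr).
\]
The two terms of $f_j$ have orthogonal gradients, and $w^2\ge K^2t$. So, for large $K$ and small $t$,
\[
|\nabla f_j|^2\le\{L_0-t/(8r)\}^2+Ct/K^2\le L_0^2 .
\]
For $\beta>1$, the H\"older seminorm of order $\beta$ is at most $Ctw^{-\beta}\le L_0'$. All these functions therefore lie in the class.

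The differences $f_j-f_0$ are supported on $M\asymp1/w$ disjoint tubes of volume at most $Cw^{d-1}$. With $b=L^*-t/16$, we have $L^*(f_j)\ge b$ for $j\ge0$, and $f_j(x_j)-f_0(y_j)=2b+2t$ for $j\ge1$. Lemma~\ref{lem:test} gives $\Ex_n\ge3t/16$ whenever $nt^2w^{d-1}\le c\log(1/t)$. Solving for $t$ gives the last two rates. \qed

\section{Proof of Proposition~\ref{prop:linear}}

Move the origin to the centre of the cube, and let $s$ be the radius of $\Delta$, so that $L^*=L_0s$. Write $\hat f(0)=w_0+\sum_iw_iY_i$. Suppose the maximal risk is at most $L^*+t$. We may assume that $t>0$ is small.

Put $a^2=t/(L_0s)$. For $\omega\in\R^d$, choose a unit vector $e\perp\omega$, and consider
\[
f_\theta(z)=L_0\sqrt{1-a^2}\,\langle e,z\rangle+\theta\,\frac{L_0a}{1\vee|\omega|}\cos\langle\omega,z\rangle,\qquad\theta\in\{0,1\}.
\]
Both functions belong to $\mathcal H^1$. Evaluating them at $\pm se$ shows that
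\[
L(f_\theta,\hat f)\ge L_0s\sqrt{1-a^2}+|\hat f(0)-f_\theta(0)| ,
\]
and hence $\E_{f_\theta}|\hat f(0)-f_\theta(0)|\le2t$. Use the same design and errors for both values of $\theta$, and subtract. This gives
\[
\E\Bigl|\sum_iw_i\cos\langle\omega,X_i\rangle-1\Bigr|\le C\sqrt t\,(1\vee|\omega|).
\]

Average over $\omega\sim N(0,h^{-2}I_d)$, where $h=C'\sqrt t$ and $C'$ is large. With $k(z)=\exp\{-|z|^2/(2h^2)\}$, we obtain $\E|\sum_iw_ik(X_i)-1|\le1/8$. By Markov's inequality, with probability at least $1/2$ we have both $\sum_iw_ik(X_i)\ge1/2$ and $\sum_ik(X_i)^2\le Cnh^d$. On that event, $\sum_iw_i^2\ge c/(nh^d)$.

Given the design, $\hat f(0)$ is Gaussian with variance $\sigma^2\sum_iw_i^2$. Hence $2t\ge c(nt^{d/2})^{-1/2}$, that is, $t\ge cn^{-2/(d+4)}$. \qed

\section{Proof of Theorem~\ref{th:sobolev}}

In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert space, and $\nu=\beta-d/2$. Let $k_x$ represent evaluation at $x$. The map $x\mapsto k_x$ is continuous by the Sobolev embedding. For $p=(x,y)\in\Pa$, put
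\[
d_p=\|k_x-k_y\|,\qquad e_p=(k_x-k_y)/d_p,
\]
with $e_p=0$ if $x=y$. The set $\Pa$ is compact, and $2L^*=D:=\max_pd_p>0$. With $\varphi$ as above, the bump $\varphi_{x,s}=\varphi((\cdot-x)/s)$ satisfies $\|\varphi_{x,s}\|\le Cs^{-\nu}$ for $0<s\le\sqrt d$.

\emph{Lower bound.} Take $p=(x,y)$ with $d_p=D$. Let $s=Kt^{1/(2\nu)}$ and $h=t(\varphi_{x,s}+\varphi_{y,s})$. For small $t$ we have $h(x)=h(y)=t$, so $h\perp e_p$. Also $\|h\|^2\le CK^{-2\nu}t$. With $\gamma=(1-\|h\|^2)^{1/2}$, the functions
\[
f_0=\gamma e_p-h,\qquad f_1=\gamma e_p+h
\]
have norm one. Put $b=\gamma D/2$, which is at least $L^*-t/8$ for large $K$. Both functions have ideal loss at least $b$, and $f_1(x)-f_0(y)=2b+2t$. Lemma~\ref{lem:test} with $M=1$ gives $\Ex_n\ge t/8$ whenever $nt^{2+d/(2\nu)}\le c$.

\emph{The estimator.} Choose $w\asymp n^{-1/(4\nu+d)}$ with $1/w$ an integer, and put $t=w^{2\nu}$. Then $nw^d\asymp t^{-2}$. We work on the event in Lemma~\ref{lem:design} for degree $\beta-1$. After truncation, its complement contributes $O(1/n)$ to the risk.

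Let $T$ denote least squares fitting of polynomials of that degree, separately on each cube. On our event, $T$ reproduces polynomials and is bounded in the sup-norm. By the Bramble--Hilbert lemma and the Sobolev embedding \citep[Chapter~4]{BrennerScott2008}, each $g\in H^\beta$ is uniformly within $Cw^\nu\|g\|$ of such a polynomial on each cube. Thus
\begin{equation}\label{eq:BH}
\|Tg-g\|_\infty\le C\sqrt t\,\|g\| .
\end{equation}
Put $\zeta_Q=\sup_Q|T\xi|$. Lemma~\ref{lem:design} gives $\zeta_Q\le Ct\chi_Q$, where, given the design, $\chi_Q^2$ is chi-squared with a fixed number of degrees of freedom. Therefore, conditionally on the design,
\begin{equation}\label{eq:zeta}
\E(\zeta_Q-\lambda t)_+\le Cte^{-c\lambda}\qquad(\lambda\ge0).
\end{equation}

We correct the bias of the fit at the extremal function $e_p$, and use in \eqref{eq:maxmin}
\[
\ell_{x,y}=\tfrac12\bigl\{(TY-Te_p+e_p)(x)+(TY-Te_p+e_p)(y)\bigr\}.
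\]
Since $TY-Te_p+e_p=f+(T-I)(f-e_p)+T\xi$, inequality \eqref{eq:BH} gives
\begin{equation}\label{eq:pair}
\max\{f(x)-\ell_{x,y},\ \ell_{x,y}-f(y)\}
\le\frac{d_p}2\langle e_p,f\rangle+C\sqrt t\,\|f-e_p\|+\zeta_{Q(x)}\vee\zeta_{Q(y)},
\end{equation}
where $Q(x)$ is the cube containing $x$.

If $d_p<D/2$, then for large $n$ the right side is at most $L^*+\sum_Q(\zeta_Q-D/8)_+$. By \eqref{eq:zeta}, this sum has expectation $O(t)$.

If $d_p\ge D/2$, we use $\langle e_p,f\rangle\le1-\|f-e_p\|^2/2$. The right side of \eqref{eq:pair} is then at most
\begin{equation}\label{eq:slack}
L^*+Ct-\frac D{16}\|f-e_p\|^2+\zeta_{Q(x)}\vee\zeta_{Q(y)} .
\end{equation}

\emph{Localization.} Fix the true $f$. Let $\lambda_Q$ be the infimum of $\|f-e_p\|^2/t$ over the pairs with $d_p\ge D/2$ and an endpoint in $Q$. We claim that
\begin{equation}\label{eq:count}
\#\{Q:\lambda_Q<\lambda\}\le C\lambda^{d/(2\nu)}\qquad(\lambda\ge1).
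\end{equation}
Let $p=(x,y)$ and $\bar p=(\bar x,\bar y)$ be two pairs with $d_p,d_{\bar p}\ge D/2$ and with $\|f-e_p\|^2,\|f-e_{\bar p}\|^2<\lambda t$. Put $s=\operatorname{dist}(x,\{y,\bar x,\bar y\})$. If $s>0$, then
\[
1/D\le1/d_p=\langle e_p-e_{\bar p},\varphi_{x,s}\rangle\le C\sqrt{\lambda t}\,s^{-\nu}.
\]
So in all cases $s\le C\lambda^{1/(2\nu)}w$. Uniform continuity of $x\mapsto k_x$ gives $|x-y|\ge c$, and hence $\operatorname{dist}(x,\{\bar x,\bar y\})\le Cs$. The same argument applies to $y$. Fixing $\bar p$ and counting the cubes near its endpoints proves \eqref{eq:count}.

By \eqref{eq:zeta} and \eqref{eq:count},
\[
\sum_Q\E\bigl(\zeta_Q-Dt\lambda_Q/16\bigr)_+\le Ct\sum_Qe^{-c\lambda_Q}\le Ct ,
\]
uniformly in $f$. Together with \eqref{eq:slack} and Lemma~\ref{lem:maxmin}, this gives $\Ex_n\le Ct\asymp n^{-2\nu/(4\nu+d)}$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Brenner and Scott(2008)]{BrennerScott2008}
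Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.

\bibitem[Caffarelli et~al.(2002)]{CFM2002}
Caffarelli, L. A., Feldman, M., and McCann, R. J. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15.

\bibitem[Cai and Low(2004)]{CaiLow2004}
Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32.

\bibitem[Dan et~al.(2020)]{Dan2020}
Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. In \emph{ICML}.

\bibitem[Deng and Zhang(2020)]{DengZhang2020}
Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.}, 48.

\bibitem[Donoho(1994a)]{Donoho1994a}
Donoho, D. L. (1994a). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22.

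\bibitem[Donoho(1994b)]{Donoho1994b}
Donoho, D. L. (1994b). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields}, 99.

\bibitem[Donoho and Liu(1991)]{DonohoLiu1991}
Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19.

\bibitem[Fokianos et~al.(2020)]{Fokianos2020}
Fokianos, K., Leucht, A., and Neumann, M. H. (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. \emph{IEEE Trans. Inform. Theory}, 66.

\bibitem[Hou(2026)]{Hou2026}
Hou, Y. (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Juditsky and Nemirovski(2020a)]{JN2020a}
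Juditsky, A. and Nemirovski, A. (2020a). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.}, 14. arXiv:1803.06446.

\bibitem[Juditsky and Nemirovski(2020b)]{JN2020b}
Juditsky, A. and Nemirovski, A. (2020b). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference}, 9.

\bibitem[Korostelev(1993)]{Korostelev1993}
Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38.

\bibitem[Liu et~al.(2023)]{Liu2023}
Liu, C., Jiao, Y., Wang, J., and Huang, J. (2023). Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv:2309.00771.

\bibitem[Madry et~al.(2018)]{Madry2018}
Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}.

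\bibitem[Nemirovski(2000)]{Nemirovski2000}
Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer.

\bibitem[Peng and Yang(2024)]{PengYang2024}
Peng, J. and Yang, Y. (2024). Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.

\bibitem[Peng and Yang(2025)]{PengYang2025}
Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267.

\bibitem[Peng and Yang(2026)]{PengYang2026}
Peng, J. and Yang, Y. (2026). On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.

\bibitem[Stone(1982)]{Stone1982}
Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.

\bibitem[Szegedy et~al.(2014)]{Szegedy2014}
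Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., and Fergus, R. (2014). Intriguing properties of neural networks. In \emph{ICLR}.

\bibitem[Xing et~al.(2021)]{Xing2021}
Xing, Y., Zhang, R., and Cheng, G. (2021). Adversarially robust estimate and risk analysis in linear regression. In \emph{AISTATS}.

\bibitem[Zhang et~al.(2026)]{Zhang2026}
Zhang, Y., Peng, J., and Yang, Y. (2026). Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.

\end{thebibliography}
\end{document}
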